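\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\phidep}{\Phi_{\mathrm{dep}}}
\newcommand{\Scr}{\mathsf{Scr}}
\newcommand{\NF}{\mathsf{NF}}
\newcommand{\MQ}{\mathsf{MQPStat}}
\newcommand{\cP}{\mathcal{P}}

\title{\Large A normal form for quantum noise between random unitaries and the limits of benchmarking unknown circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
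\maketitle

\begin{abstract}
We ask what can be learned about the noise in an $n$-qubit circuit when the circuit itself is unknown. We prove that every quantum channel, placed between two independent Haar-random unitaries, is indistinguishable from a mixture of three elementary processes: independent random unitaries, resets to random states, and complete depolarization. The weights are given by two spectra, that of the Choi state and that of the output on the maximally mixed state. An adaptive algorithm with quantum memory and $t$ queries has advantage $\bigO(t^3 2^{-n/21})$. It follows that a property of channels that is invariant under unitaries on either side can be decided with polynomially many queries exactly when these spectra separate it by an inverse polynomial. In that case one multi-copy statistical query suffices. For fixed $k$, statistical queries on $k$ copies decide such properties only through the first $k$ moments of the spectra. Finally, we show that parties holding $\omega(\log n)$ qubits each can imitate polynomially many forward queries to one global Haar-random unitary without communicating, given quantum memory and prior entanglement.
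\end{abstract}

\section{Introduction}
\label{sec:intro}
Most methods for benchmarking a quantum device compare it with a circuit that is known in advance. A learner is in a different position. It faces a noisy implementation of a circuit that it does not know, and it has to judge the noise before it can trust its data. Wadhwa and Doosti~\cite{WD} met this problem in their study of quantum statistical queries for processes. They showed that statistical query learners tolerate noise that is small in diamond norm, and that a single two-copy query measures the strength of global depolarizing noise on an arbitrary unknown unitary. They asked which other kinds of noise can be benchmarked from statistics, and for further separations between multi-copy and single-copy queries.

If the circuit may be any unitary, a statement about the noise alone should not change when the process is preceded or followed by a unitary. We call such a statement \emph{invariant}. The distance to the nearest unitary, the Kraus rank and the capacities of a channel are examples. For probability distributions and quantum states, the analogous symmetric properties are functions of a sorted list of probabilities or eigenvalues, and this is the starting point of their theory~\cite{Valiant,MdW}. Channels admit no such algebraic reduction. In dimension $N=2^n$ a channel has about $N^4$ parameters, and the two unitaries remove at most $2N^2$ of them. Moreover, an algorithm can choose its inputs, entangle them, and feed outputs back into the channel.

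We show that a reduction of this kind nevertheless holds for all algorithms with subexponentially many queries. Two lists of eigenvalues carry all the accessible invariant information. This answers the question of~\cite{WD} for arbitrary unknown circuits, with no assumption on the noise except that the same channel acts in each query. The method also bears on the other subject of~\cite{WD}, the resources needed to imitate a random unitary.

\subsection{Our contributions}
For an $n$-qubit channel $\Lambda$, let $\alpha$ be the spectrum of its Choi state and $\beta$ the spectrum of $\Lambda(I/N)$.

\paragraph{A normal form for scrambled noise:} Draw Haar-random unitaries $U,V$ once, and give an algorithm $t$ adaptive queries to $\mathcal V\circ\Lambda\circ\mathcal U$. Up to advantage $\bigO(t^3N^{-1/21})$, it cannot tell this process from
\begin{equation}
\label{eq:nf}
\rho\ \longmapsto\ \sum_i p_i\,U_i\rho U_i^\dag+\sum_i q_i\Tr(\rho)\proj{\phi_i}+\Big(1-\sum_ip_i-\sum_iq_i\Big)\phidep(\rho).
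\end{equation}
Here the unitaries $U_i$ and states $\phi_i$ are independent and Haar-random, and $\phidep$ is the maximally depolarizing channel. The weights $p$ and $q$ are the leading entries of $\alpha$ and $\beta$, up to a factor exponentially close to one. The channel $\Lambda$ need not be local, unital, weak or of low rank. This is Theorem~\ref{thm:nf}.

\paragraph{The query complexity of invariant properties:} Let $\Delta$ be the $\ell_\infty$ distance between the spectra of the yes and no instances of an invariant problem. Its adaptive query complexity is $\Omega(\min\{\Delta^{-1/3},N^{1/63}\})$, and $\bigO(\Delta^{-4})$ non-adaptive queries suffice (Theorem~\ref{thm:complexity}). Whenever polynomially many queries suffice, so does one statistical query on polynomially many copies. As an application, the top eigenvalue of the Choi state gives the infidelity to the nearest unitary within a factor of two, and every smaller constant factor requires exponentially many queries. Even the reset of one qubit cannot be told apart from the dephasing of one qubit with fewer (Corollary~\ref{cor:strength}).

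\paragraph{What $k$ copies reveal:} For fixed $k$, an invariant problem that is separated by the first $k$ moments of $\alpha$ and $\beta$ is solved by $\bigO(k)$ statistical queries on $k$ copies. If this separation and $N^{-1/21}$ are both small compared with the tolerance $\tau$, then $\exp(\Omega_k(N\tau^2))$ queries are needed (Theorem~\ref{thm:sq}). Pauli noise on a constant number of qubits therefore separates $k+1$ copies from $k$ copies for every $k$.

\paragraph{Random unitaries without interaction:} Divide the qubits among $m$ parties with at least $\xi$ qubits each. Using quantum memory and Bell pairs shared in advance, the parties can answer $t$ adaptive forward queries like one Haar-random unitary on all $n$ qubits, with error $2mt^22^{-\xi}$ and \emph{no communication}. Blocks of $\omega(\log n)$ qubits are necessary for negligible error. More generally, an interaction that lies between local Haar-random unitaries and leaves $\xi$ qubits of each party idle can be replaced by shared copies of its Choi state (Theorem~\ref{thm:local}). The memory of these devices grows with $t$, so they are not pseudorandom unitaries in the standard sense.

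\subsection{Related work}
\paragraph{Benchmarking:} Second-moment quantities such as the unitarity can be estimated efficiently~\cite{WGHF,CWLY}, and the role of the leading Kraus operator was studied in~\cite{CAE}. Testing general channels in diamond distance is exponentially hard~\cite{RASDG}, and it becomes efficient under a depolarizing assumption~\cite{WD,GJD}. Dalzell, Hunter-Jones and Brand\~ao~\cite{DHB} showed that random circuits turn weak local noise into white noise at the level of output distributions. These works concern particular quantities or noise models. Theorem~\ref{thm:nf} concerns all channels and all adaptive experiments.

\paragraph{Symmetric properties:} Our characterization is in the spirit of Valiant's canonical tester for distributions~\cite{Valiant}. Symmetry has been used to prove lower bounds for testing unitaries~\cite{SY} and to relate parallel testers of channels to testers of their dilations~\cite{CYZ}. We know of no earlier classification of the invariant information available to adaptive channel testers.

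\paragraph{Multi-copy statistics:} Purity is hard to estimate from single-copy statistical queries~\cite{AHS} and easy from two-copy ones~\cite{Nietner}. The multi-copy oracle for processes is due to~\cite{WD}. Hierarchies in the number of parallel uses of a channel, for other tasks and outside the statistical query model, appear in~\cite{SKJ}.

\paragraph{Distributed randomness:} Designs can be generated with little communication~\cite{LL,SHH}. Local pseudorandom unitaries can turn an entangled seed into a global pseudorandom \emph{state} with none~\cite{Global}. Theorem~\ref{thm:local} treats a process with chosen inputs and equal input and output dimensions. Stateful simulation of Haar-random unitaries was introduced in~\cite{AMR}, and operations of non-communicating entangled parties were studied in~\cite{BGNP}.

\paragraph{Borrowed techniques:} Our record of the queries, and the machine run by each party in Section~\ref{sec:local}, are variants of the path-recording oracle of Ma and Huang~\cite{MH}. The comparison of Haar and Gaussian moments is known~\cite{Harrow,SHH}, and so is the insertion of projectors onto distinct strings~\cite{CSBH}. Bounding a tensor network by ordering its vertices follows an idea of Mingo and Speicher~\cite{MS}. The new step is an expansion in which every error term is a small tensor network multiplied by a sum over a coset of permutations, and each such sum is bounded by a constant.

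\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:record} expresses adaptive algorithms through permutations. Section~\ref{sec:nf} proves the normal form. Sections~\ref{sec:bench} and~\ref{sec:sq} apply it to benchmarking and to statistical queries. Section~\ref{sec:local} treats non-communicating parties.

\section{Preliminaries}
\label{sec:prelim}
Throughout, $N=2^n$ and channels map $n$ qubits to $n$ qubits unless stated otherwise. We write $\mathcal U=U(\cdot)U^\dag$ and $\phidep(\rho)=\Tr(\rho)I/N$. For $\sigma\in S_t$, the operator $\sigma_X$ moves the content of register $X_j$ to $X_{\sigma(j)}$. Implicit constants are absolute unless they carry a subscript.

\subsection{Channels and access models}
\begin{definition}[The two spectra]
The Choi state of $\Lambda$ is $J_\Lambda=\frac1N\sum_{w,w'}\ket w\bra{w'}\otimes\Lambda(\ket w\bra{w'})$. Let $\alpha(\Lambda)$ and $\beta(\Lambda)$ list the eigenvalues of $J_\Lambda$ and $\Lambda(I/N)$ in decreasing order, padded with zeros. For channels with spectra $(\alpha,\beta)$ and $(\alpha',\beta')$, put
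\begin{align}
\Delta(\Lambda,\Lambda')&=\max\big\{\|\alpha-\alpha'\|_\infty,\ \|\beta-\beta'\|_\infty\big\},\\
\delta_k(\Lambda,\Lambda')&=\max_{1\le j\le k}\ \max\Big\{\Big|\sum_i\big(\alpha_i^j-(\alpha_i')^j\big)\Big|,\ \Big|\sum_i\big(\beta_i^j-(\beta_i')^j\big)\Big|\Big\}.
\end{align}
\end{definition}

\begin{definition}[Query algorithms]
A $t$-query algorithm alternates $t$ uses of a channel with arbitrary operations on the query register and a workspace, and then accepts or rejects. When it is run on an ensemble of channels, one channel is drawn and used for all queries. Two ensembles or devices are \emph{$(t,\epsilon)$-close} if the acceptance probabilities of every $t$-query algorithm on them differ by at most $\epsilon$.
\end{definition}

\begin{definition}[Multi-copy statistical queries, cf.~\cite{WD}]
A query to $\MQ^k_\Lambda$ consists of a state $\rho$ on $kn$ qubits, an observable $O$ with $\|O\|_\infty\le1$ and a tolerance $\tau$. The answer is any number within $\tau$ of $\Tr(O\Lambda^{\otimes k}(\rho))$.
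\end{definition}

\begin{definition}[Invariant problems]
An invariant problem $\cP$ consists of two disjoint non-empty sets of channels, the yes and no instances, each closed under $\Lambda\mapsto\mathcal V\circ\Lambda\circ\mathcal U$ for all unitaries $U,V$. An algorithm solves $\cP$ if it is correct with probability at least $2/3$ on every instance. We write $\Delta(\cP)$ and $\delta_k(\cP)$ for the infima of $\Delta$ and $\delta_k$ over pairs of a yes and a no instance.
\end{definition}

\subsection{Random matrices and spectra}
To an $N\times N$ matrix $G$ we associate the bra $\bra G=\sqrt N\sum_{x,y}G_{yx}\bra x\bra y$. We call $G$ \emph{Gaussian} if the entries of $\bra G$ are independent standard complex Gaussians.

\begin{lemma}[Gaussian comparison, cf.~\cite{CS,Harrow,SHH}]
\label{lem:gauss}
Let $s^2\le N$, let $G$ be Gaussian and let $U$ be Haar-random. With $C=\sum_{\sigma\in S_s}N^{\mathrm{cycles}(\sigma)-s}\,I\otimes\sigma$,
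\begin{equation}
\label{eq:wick}
\E\,\proj G^{\otimes s}=\sum_{\sigma\in S_s}\sigma\otimes\sigma,\qquad \E\,\proj U^{\otimes s}=C^{-1}\sum_{\sigma\in S_s}\sigma\otimes\sigma .
\end{equation}
If $F$ is a vector-valued homogeneous polynomial of degree $s$ in the matrix entries, not involving their conjugates, then
\begin{equation}
(1-s^2/N)\,\E\|F(U)\|^2\le\E\|F(G)\|^2\le(1+s^2/N)\,\E\|F(U)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The two identities are the formulas of Wick and Weingarten~\cite{CS}. The operator $C$ is Hermitian, commutes with $\sum_\sigma\sigma\otimes\sigma$, and satisfies $\|C-I\|_\infty\le\prod_{j<s}(1+j/N)-1\le s^2/N$. It remains to write $F(G)=\bra G^{\otimes s}\ket\Xi$ for a fixed vector $\ket\Xi$.
\end{proof}

\begin{lemma}[Spectrum estimation, cf.~\cite{OW}]
\label{lem:ow}
There is a measurement on $k$ copies of a state, invariant under $V^{\otimes k}$ for all unitaries $V$, whose outcome $\lambda$ satisfies $\|\lambda-x\|_\infty=\bigO(k^{-1/4})$ with probability $0.99$. Here $x$ is the sorted spectrum of the state, and the bound does not depend on the dimension.
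\end{lemma}
\begin{proof}
O'Donnell and Wright~\cite{OW} show that the normalized Young diagram $\lambda$ from weak Schur sampling obeys $\E\sum_{i\le s}|\lambda_i-x_i|=\bigO(s/\sqrt k)$ for every $s$. All later entries of both lists are at most $1/s$. Take $s=\lceil k^{1/4}\rceil$ and apply Markov's inequality.
\end{proof}

\begin{lemma}[Concentration, cf.~\cite{Meckes}, Theorem 5.17]
\label{lem:conc}
Let $F$ be a real function on $U(N)\times U(N)$ that is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics. Under the Haar measure, $\mathbf{Pr}[|F-\E F|\ge x]\le2\exp(-(N-2)x^2/(24L^2))$.
\end{lemma}

\section{Recording adaptive queries}
\label{sec:record}
Fix a $t$-query algorithm with $t^2\le N$. After deferring its measurements, we may assume that it is unitary and accepts according to a final operator $0\le M\le I$. Answer its $j$-th query with the isometry
\begin{equation}
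\ket x\ \longmapsto\ \frac1{\sqrt N}\sum_y\ket y\,\ket x_{X_j}\ket y_{Y_j},
\end{equation}
where the registers $X_j,Y_j$ are hidden from the algorithm. Let $\ket\Psi$ be the final unit vector. If the $j$-th query were answered by a matrix $G_j$ instead, the final vector of the algorithm would be
\begin{equation}
\label{eq:plug}
\Big(\bigotimes_{j=1}^t\bra{G_j}_{X_jY_j}\Big)\ket\Psi .
\end{equation}
The algorithm will enter only through the function
\begin{equation}
f_M(\sigma,\pi)=\bra\Psi M\otimes\sigma_X\otimes\pi_Y\ket\Psi,\qquad(\sigma,\pi)\in S_t\times S_t .
\end{equation}
Each value has modulus at most one, but there are $(t!)^2$ of them. We need bounds on whole sums, and we obtain them by recognizing these sums as probabilities.

\begin{definition}[Patterns]
A \emph{pattern} is a family of disjoint subsets $A_1,A_2,\dots,B_1,B_2,\dots$ of $[t]$. In the associated experiment, the queries in $A_i$ are answered by a Haar-random unitary $U_i$. The queries in $B_i$ are answered by discarding the input and returning a Haar-random state $\phi_i$. All others are answered by $\phidep$. The $U_i$ and $\phi_i$ are independent. The \emph{pattern group} is
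\begin{equation}
H=\Big\{(\mu,\mu\nu):\ \mu\in\prod_i\mathrm{Sym}(A_i),\ \nu\in\prod_i\mathrm{Sym}(B_i)\Big\}\le S_t\times S_t .
\end{equation}
\end{definition}

\begin{lemma}[Sums over pattern groups and their cosets]
\label{lem:coset}
Let $H$ be a pattern group.
\begin{enumerate}[(a)]
\item The sum $\sum_{h\in H}f_M(h)$ is within $2t^2/N$ of the acceptance probability in the associated experiment.
\item If $g\in S_t\times S_t$ and $gHg^{-1}$ is also a pattern group, then $|\sum_{h\in H}f_M(gh)|\le3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $\ket{\phi_i}=U_i'\ket0$ with $U_i'$ Haar-random. The three kinds of answers have Kraus operators $U_i$, $\{U_i'\ket0\bra x\}_x$ and $\{\ket y\bra x/\sqrt N\}_{x,y}$. Replace the unitaries by Gaussian matrices, one at a time. By Lemma~\ref{lem:gauss}, this multiplies the acceptance probability by a factor between $1-t^2/N$ and $e^{t^2/N}\le1+2t^2/N$. By~\eqref{eq:plug} and~\eqref{eq:wick}, a set $A_i$ now contributes the operator $\sum_{\mu\in\mathrm{Sym}(A_i)}\mu_X\mu_Y$, a set $B_i$ contributes $\sum_{\nu\in\mathrm{Sym}(B_i)}\nu_Y$, and every other query contributes the identity. The result is $\sum_{h\in H}f_M(h)$.

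(b) Let $H'=gHg^{-1}$, and let $\Pi_H,\Pi_{H'}$ be the projectors obtained by averaging the two groups on $XY$. They commute with $M$, and $g\Pi_H=\Pi_{H'}g\Pi_H$. Hence
\begin{equation}
\Big|\sum_{h\in H}f_M(gh)\Big|=|H|\,\big|\bra\Psi\Pi_{H'}Mg\Pi_H\ket\Psi\big|\le\Big(\sum_{h\in H'}f_I(h)\Big)^{1/2}\Big(\sum_{h\in H}f_I(h)\Big)^{1/2}.
\end{equation}
Both sums on the right are at most $3$ by (a).
\end{proof}

\begin{definition}[Scrambled channel]
$\Scr(\Lambda)$ is the ensemble $\mathcal V\circ\Lambda\circ\mathcal U$ with $U,V$ independent and Haar-random.
\end{definition}

Choose Kraus operators $L_1,\dots,L_{N^2}$ of $\Lambda$, some possibly zero, and put
\begin{equation}
\ket\Omega=\frac1{\sqrt N}\sum_{w,z,e}(L_e)_{zw}\ket w_W\ket z_Z\ket e_E .
\end{equation}
This vector purifies $J_\Lambda$. Its marginal $\rho_W$ is $I/N$, its marginal $\rho_Z$ has spectrum $\beta$, and its marginal $\rho_E$ has spectrum $\alpha$.

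\begin{lemma}[Acceptance probability on a scrambled channel]
\label{lem:scr}
The acceptance probability on $\Scr(\Lambda)$ is within $3t^2/N$ of
\begin{equation}
\label{eq:PM}
P_M=\sum_{\sigma,\pi\in S_t}f_M(\sigma,\pi)\,\bra\Omega^{\otimes t}\sigma_W\pi_Z\ket\Omega^{\otimes t}.
\end{equation}
\end{lemma}
\begin{proof}
Replace $U,V$ by Gaussian matrices $G,G'$. By Lemma~\ref{lem:gauss} the change is at most $(1+t^2/N)^2-1\le3t^2/N$. We have
\begin{equation}
\sqrt N\,(G'L_eG)_{yx}=\sum_{w,z}(\sqrt NG_{wx})(\sqrt NG'_{yz})\,\Omega_{wze}.
\end{equation}
By~\eqref{eq:plug}, the final vector, with the Kraus indices kept in $E_1,\dots,E_t$, is therefore $\bra G_{XW}^{\otimes t}\bra{G'}_{ZY}^{\otimes t}\,(\ket\Psi\otimes\ket\Omega^{\otimes t})$. Now apply~\eqref{eq:wick} to $G$ and $G'$.
\end{proof}

\section{A normal form for scrambled noise}
\label{sec:nf}
For finite non-negative lists $p,q$ of total sum at most one, let $\NF(p,q)$ be the ensemble~\eqref{eq:nf}. In each query it picks one term of~\eqref{eq:nf}, independently of the other queries. By coupling these choices,
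\begin{equation}
\label{eq:couple}
\NF(p,q)\text{ and }\NF(p',q')\text{ are }\big(t,\ t\|p-p'\|_1+t\|q-q'\|_1\big)\text{-close}.
\end{equation}

\begin{theorem}[Normal form]
\label{thm:nf}
Let $\Lambda$ be any $n$-qubit channel, with spectra $\alpha,\beta$. Let $K=\lceil N^{1/7}\rceil$ and put
\begin{equation}
p_i=\frac{\alpha_i}{1+K^2/N},\qquad q_i=\frac{\beta_i}{1+K^2/N},\qquad i\in[K].
\end{equation}
Then $\sum_ip_i+\sum_iq_i\le1$, and for every $t$ the ensembles $\Scr(\Lambda)$ and $\NF(p,q)$ are $\big(t,\bigO(t^3N^{-1/21})\big)$-close.
\end{theorem}

We will cut $\ket\Omega$ into pieces and expand~\eqref{eq:PM} into diagrams. The simplest diagrams reproduce the normal form. Three lemmas will control all the others.

\subsection{Cutting the Choi vector}
Let $P_Z$ and $P_E$ project onto the span of $K$ leading eigenvectors of $\rho_Z$ and $\rho_E$, and let $Q_Z=I-P_Z$ and $Q_E=I-P_E$. Choose orthonormal bases $\{\ket z\}_{z\in[K]}$ and $\{\ket e\}_{e\in[K]}$ of the ranges of $P_Z$ and $P_E$ that diagonalize, respectively,
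\begin{equation}
\label{eq:diag}
P_Z\Tr_{WE}(Q_E\proj\Omega)P_Z\qquad\text{and}\qquad P_E\Tr_{WZ}(Q_Z\proj\Omega)P_E,
\end{equation}
with decreasing eigenvalues. A \emph{label} is a pair $\ell=(z,e)$ with $z,e\in[K]\cup\{*\}$. The \emph{piece} $T_\ell$ is obtained from $\ket\Omega$ by applying $\bra z$ to $Z$ if $z\ne*$ and $Q_Z$ if $z=*$, and likewise $\bra e$ or $Q_E$ to $E$. The weights $w(\ell)=\|T_\ell\|^2$ sum to one. The four types of labels are listed below, together with a number $\epsilon(\ell)$ that we will use later.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Type & Label & Legs of $T_\ell$ & Number of labels & $\epsilon(\ell)$\\
\hline
$\mathsf u$ (unitary) & $(*,e)$ & $W,Z$ & $K$ & $N^{-1/6}$\\
$\mathsf r$ (reset) & $(z,*)$ & $W,E$ & $K$ & $N^{-1/6}$\\
$\mathsf d$ (depolarizing) & $(*,*)$ & $W,Z,E$ & $1$ & $K^{-1/6}$\\
$\mathsf c$ (corner) & $(z,e)$ & $W$ & $K^2$ & $N^{-1/2}$\\
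\hline
\end{tabular}
\end{center}

\begin{lemma}[Properties of the pieces]
\label{lem:pieces}
\leavevmode
\begin{enumerate}[(a)]
\item A piece of type $\mathsf c$ has norm at most $N^{-1/2}$. Any other piece $T_\ell$, read as a linear map from a non-empty proper subset of its legs to the remaining legs, has operator norm at most $\epsilon(\ell)^3$.
\item Distinct pieces of type $\mathsf u$ are orthogonal, and so are distinct pieces of type $\mathsf r$.
\item Contracting both legs of a piece of type $\mathsf u$ or $\mathsf r$ with the same legs of $\overline{T_{(*,*)}}$ gives a vector of norm at most $N^{-1/2}$.
\item We have $\sum_ip_i+\sum_iq_i\le1$ and $\sum_{e\in[K]}|w(*,e)-p_e|+\sum_{z\in[K]}|w(z,*)-q_z|\le3K^2/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Projecting the other registers can only decrease a marginal. So the marginal of any piece on $W$ is at most $I/N$, which settles type $\mathsf c$. Its marginal on a leg $Z$ is at most $Q_Z\rho_ZQ_Z\le I/K$, and similarly on a leg $E$. A split of at most three legs isolates one leg, and the squared operator norm is the largest eigenvalue of the marginal on that leg. For types $\mathsf u$ and $\mathsf r$ we may take this leg to be $W$. For type $\mathsf d$ we use $K\le N$.

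(b) The inner products are off-diagonal entries of the matrices~\eqref{eq:diag}.

(c) For the label $(*,e)$, the vector is $Q_E\Tr_{WZ}(Q_Z\proj\Omega)\ket e$, up to conjugation. Since $Q_E\rho_E\ket e=0$, we may replace $Q_Z$ by $-P_Z$. The result is a contraction over $WZ$ of two tensors. One is $Q_E\ket\Omega$, which has operator norm at most $K^{-1/2}$ as a map from $WZ$ to $E$. The other is $\bra eP_Z\ket\Omega$, which consists of $K$ pieces of type $\mathsf c$ and has norm at most $(K/N)^{1/2}$. For type $\mathsf r$, exchange $Z$ and $E$.

(d) Let $w_{\mathsf c}\le K^2/N$ be the total weight of type $\mathsf c$. The operator $P_E\rho_EP_E$ exceeds the second matrix in~\eqref{eq:diag} by a positive operator of trace $w_{\mathsf c}$. Hence $w(*,e)\le\alpha_e$ and $\sum_{e\le K}(\alpha_e-w(*,e))=w_{\mathsf c}$. The same holds for $w(z,*)$ and $\beta_z$. It follows that $\sum_{i\le K}(\alpha_i+\beta_i)\le1+w_{\mathsf c}$. Division by $1+K^2/N$ brings this sum to at most one and moves the two lists by at most $K^2/N$ in $\ell_1$.
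\end{proof}

\subsection{Diagrams}
In $\bra\Omega^{\otimes t}\sigma_W\pi_Z\ket\Omega^{\otimes t}$, split the $j$-th ket according to labels $\ell_j=(z_j,e_j)$ and the $j$-th bra according to labels $\ell_j'=(z_j',e_j')$. A term vanishes unless
\begin{equation}
\label{eq:labels}
z'_{\pi(j)}=z_j\quad\text{and}\quad e_j'=e_j\qquad\text{for all }j .
\end{equation}
A \emph{diagram} is a triple $(\vec\ell,\sigma,\pi)$, with the bra labels defined by~\eqref{eq:labels}. Its value $\mathrm{val}(\vec\ell,\sigma,\pi)$ is the contraction of the following tensor network. Ket $j$ carries $T_{\ell_j}$ and bra $j$ carries $\overline{T_{\ell_j'}}$. Ket $j$ is joined
\begin{itemize}
\item to bra $\sigma(j)$ by a $W$-edge,
\item to bra $\pi(j)$ by a $Z$-edge, if $z_j=*$,
\item to bra $j$ by an $E$-edge, if $e_j=*$.
\end{itemize}
With this notation,
\begin{equation}
\label{eq:expand}
P_M=\sum_{\vec\ell,\sigma,\pi}\mathrm{val}(\vec\ell,\sigma,\pi)\,f_M(\sigma,\pi).
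\end{equation}
We call ket $j$ \emph{regular} if its type is not $\mathsf c$, all its edges end at bra $\sigma(j)$, and $\ell'_{\sigma(j)}=\ell_j$. These two vertices then form a connected component of value $w(\ell_j)$. The other kets are \emph{defects}, and $D\subseteq[t]$ denotes their set.

\begin{lemma}[Defects are suppressed]
\label{lem:defect}
Every diagram satisfies
\begin{equation}
|\mathrm{val}(\vec\ell,\sigma,\pi)|\le\prod_{j\notin D}w(\ell_j)\prod_{j\in D}\epsilon(\ell_j)\,\epsilon(\ell'_{\sigma(j)}).
\end{equation}
\end{lemma}
\begin{proof}
Remove the regular components, leaving the kets in $D$ and the bras in $\sigma(D)$. First consider a remaining vertex $v$ with only one neighbour. That neighbour is its partner $\bar v$ in the perfect matching formed by the $W$-edges.
\begin{itemize}
\item If $v$ has type $\mathsf c$, its norm is at most its value of $\epsilon$.
\item It cannot have type $\mathsf d$, since then $\bar v$ would have type $\mathsf d$ and the pair would be regular.
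\item If $v$ has type $\mathsf u$ or $\mathsf r$, then $\bar v$ has the same type or type $\mathsf d$. In the first case the labels differ, because the pair is not regular, and the diagram vanishes by Lemma~\ref{lem:pieces}(b). In the second case we merge $v$ and $\bar v$. By Lemma~\ref{lem:pieces}(c), the merged vertex has norm at most $N^{-1/2}\le N^{-1/6}K^{-1/6}$, the product of their values of $\epsilon$.
\end{itemize}
Call the merged vertices and those of type $\mathsf c$ \emph{small}. Every other vertex has at least two distinct neighbours. Merging does not affect this, since $v$ was adjacent only to $\bar v$.

Now order the vertices and contract them one by one. Each acts as a linear map from its edges to earlier vertices to its edges to later vertices. The contraction is bounded by the product of the operator norms of these maps. Each of them is at most the Euclidean norm of the tensor, hence at most one. If a vertex with label $\ell$ is not small and has both an earlier and a later neighbour, its operator norm is at most $\epsilon(\ell)^3$ by Lemma~\ref{lem:pieces}(a). In a uniformly random order this happens with probability at least $1/3$. Taking the geometric mean of the bound over all orders gives a factor of at most $\epsilon(\ell)$ for each vertex that is not small. The small vertices supply their factors in every order.
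\end{proof}

The \emph{signature} of a diagram consists of the ket labels $\vec\ell$, the set $D$, the restriction of $\sigma$ to $D$, the restriction of $\pi$ to $\{j\in D:z_j=*\}$, and the labels of the bras in $\sigma(D)$. It determines the network on the defects, and therefore the value of the diagram.

\begin{lemma}[Signatures correspond to cosets]
\label{lem:signature}
Let $(\vec\ell,\sigma,\pi)$ be a diagram and $g=(\sigma,\pi)$. Let $H$ be the group of the pattern
\begin{equation}
A_e=\{j\notin D:\ell_j=(*,e)\},\qquad B_z=\{j\in[t]:z_j=z\},\qquad e,z\in[K].
\end{equation}
The diagrams with the same signature are exactly $(\vec\ell,gh)$ for $h\in H$. Moreover, $gHg^{-1}$ is a pattern group.
\end{lemma}
\begin{proof}
We first note that the signature determines all bra labels. A bra $j\notin\sigma(D)$ lies in a regular component and has $e_j'=e_j$. If $e_j\ne*$, its label must be $(*,e_j)$. If $e_j=*$, it is joined to ket $j$ by an $E$-edge, so its label is $\ell_j$.

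Let $(\sigma_1,\pi_1)$ give the same signature. Then $\sigma_1=\sigma$ on $D$. The two also agree on regular kets of types $\mathsf r$ and $\mathsf d$, which both of them fix. Both map $A_e$ onto $\{j\notin\sigma(D):e_j=e\}$. Thus $\sigma_1=\sigma\mu$ with $\mu\in\prod_e\mathrm{Sym}(A_e)$. Next, $\pi_1=\pi$ on defects with $z_j=*$ and on regular kets of type $\mathsf d$. On $A_e$ we have $\pi_1=\sigma_1=\sigma\mu=\pi\mu$. Both $\pi$ and $\pi_1$ map $B_z$ onto $\{j:z_j'=z\}$. Thus $\pi_1=\pi\mu\nu$ with $\nu\in\prod_z\mathrm{Sym}(B_z)$.

Conversely, consider $(\sigma\mu,\pi\mu\nu)$. The permutation $\mu\nu$ preserves $(z_j)_j$, so the bra labels are unchanged. Kets outside $\bigcup_eA_e$ keep their edges, since a ket in $B_z$ has no $Z$-edge. Kets in $A_e$ exchange their partners and remain regular. So the signature is unchanged.

Finally, $\sigma$ and $\pi$ agree on each $A_e$, so $\sigma\mu\sigma^{-1}=\pi\mu\pi^{-1}$. Hence $gHg^{-1}$ is the group of the pattern formed by the sets $\pi(A_e)$ and $\pi(B_z)$.
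\end{proof}

These lemmas combine to give the normal form.

\begin{proof}[Proof of Theorem~\ref{thm:nf}]
The first claim is in Lemma~\ref{lem:pieces}(d). Since $N^{1/7}\le K\le2N^{1/7}$,
\begin{equation}
S:=\sum_\ell\epsilon(\ell)=K^{-1/6}+2KN^{-1/6}+K^2N^{-1/2}\le9N^{-1/42}.
\end{equation}
We may assume $81t^3N^{-1/21}\le1$, as the claim is otherwise trivial. In particular $t^2\le N$ and $t^3S^2\le1$. By Lemma~\ref{lem:scr} it suffices to evaluate~\eqref{eq:expand}, and we group its terms by signature.

Consider the signatures with $|D|=s\ge1$. By Lemmas~\ref{lem:signature} and~\ref{lem:coset}(b), each contributes at most $3|\mathrm{val}|$ in modulus. There are $\binom ts$ choices of $D$ and at most $t^{2s}$ choices of the two restricted permutations. In the bound of Lemma~\ref{lem:defect}, the labels of the regular kets sum to at most one, and the other $2s$ labels sum to at most $S^{2s}$. The total contribution of all diagrams with defects is therefore at most
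\begin{equation}
3\sum_{s\ge1}\binom ts(t^2S^2)^s\le3\big(e^{t^3S^2}-1\big)=\bigO(t^3N^{-1/21}).
\end{equation}

A signature with $D=\emptyset$ is a sequence $\vec\ell$ with no label of type $\mathsf c$. The identity pair has this signature, so its coset is the group $H_{\vec\ell}$ of Lemma~\ref{lem:signature} itself. These signatures contribute
\begin{equation}
\label{eq:main}
\sum_{\vec\ell\text{ without type }\mathsf c}\ \prod_{j=1}^tw(\ell_j)\sum_{h\in H_{\vec\ell}}f_M(h).
\end{equation}
Consider the process that draws a label from $w$ in each query. It applies $U_e$ on $(*,e)$, resets to $\phi_z$ on $(z,*)$, and applies $\phidep$ otherwise. This is the ensemble $\NF$ with weights $w(*,e)$ and $w(z,*)$. A label of type $\mathsf c$ occurs with probability at most $tK^2/N$. By Lemma~\ref{lem:coset}(a), the acceptance probability on this process is within $2t^2/N+tK^2/N$ of~\eqref{eq:main}. By Lemma~\ref{lem:pieces}(d) and~\eqref{eq:couple}, passing to $\NF(p,q)$ costs a further $3tK^2/N$. All of these errors are $\bigO(t^3N^{-1/21})$.
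\end{proof}

\section{Benchmarking unknown circuits}
\label{sec:bench}
The normal form determines the query complexity of every invariant problem up to a polynomial, as long as that complexity is below a small power of $N$.

\begin{theorem}[Query complexity of invariant problems]
\label{thm:complexity}
Let $\cP$ be an invariant problem and $\Delta=\Delta(\cP)$.
\begin{enumerate}[(a)]
\item Every algorithm that solves $\cP$ makes $\Omega(\min\{\Delta^{-1/3},N^{1/63}\})$ queries.
\item If $\Delta>0$, then $\bigO(\Delta^{-4})$ non-adaptive queries solve $\cP$.
\item If $\Delta\ge C_0N^{-1/504}$ for a suitable constant $C_0$, then one query to $\MQ^k$ with $k=\bigO(\Delta^{-8})$ and tolerance $1/4$ solves $\cP$.
\end{enumerate}
In particular, a family of invariant problems can be solved with $\poly(n)$ queries if and only if $\Delta\ge1/\poly(n)$, for all sufficiently large $n$.
\end{theorem}

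The lower bound rests on the following continuity statement.

\begin{lemma}[Close spectra give close ensembles]
\label{lem:cont}
If $\Delta(\Lambda,\Lambda')\le\Delta$, then $\Scr(\Lambda)$ and $\Scr(\Lambda')$ are $\big(t,\bigO(\sqrt{t^3\Delta}+t^3N^{-1/21})\big)$-close.
\end{lemma}
\begin{proof}
We may assume $0<t^3\Delta\le1$. By Theorem~\ref{thm:nf}, it suffices to compare two normal forms whose weights differ by at most $\Delta$ in each entry. A unitary $U_i$ or a state $\phi_i$ that is used only once acts on average as $\phidep$. Thus, if we move any set of weights of size at most $\theta$ to the depolarizing term, the error is at most the probability that one of them is picked twice. This is at most $t^2\theta$.

Take $\theta=\sqrt{\Delta/t}\ge\Delta$. In both normal forms, keep only the entries whose weight in the first one exceeds $\theta$. The discarded weights are at most $2\theta$, so this costs $\bigO(t^2\theta)$. At most $1/\theta$ entries remain, and~\eqref{eq:couple} bounds the remaining error by $t\Delta/\theta$.
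\end{proof}

The same truncation shows that $\Scr(\Lambda)$ looks like a Haar-random unitary with global depolarizing noise, up to error $\bigO(t^2\max\{\alpha_2,\beta_1\}+t^3N^{-1/21})$. The noise model benchmarked in~\cite{WD} is thus the case of the normal form with a single weight.

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
(a) By invariance, an algorithm for $\cP$ distinguishes $\Scr(\Lambda)$ from $\Scr(\Lambda')$ with advantage $1/3$ for every yes instance $\Lambda$ and no instance $\Lambda'$. Apply Lemma~\ref{lem:cont} and let $\Delta(\Lambda,\Lambda')$ tend to $\Delta$.

(b) One query prepares a copy of $J_\Lambda$ or of $\Lambda(I/N)$. By Lemma~\ref{lem:ow}, $\bigO(\Delta^{-4})$ copies give both spectra within $\Delta/3$ with probability $0.98$. Accept if the estimates are within $\Delta/3$ of the spectra of some yes instance.

(c) A statistical query has no reference system, so it cannot prepare $J_\Lambda$. We use a random pure input instead. The details are in Appendix~\ref{app:onequery}.
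\end{proof}

We apply this to two measures of noise strength. Let $\eta(\Lambda)=\min_U\frac12\|\Lambda-\mathcal U\|_\diamond$ be the diamond distance to the nearest unitary. Let $r(\Lambda)=1-\max_U\Tr(J_\Lambda J_{\mathcal U})$ be the process infidelity to the nearest unitary.

\begin{corollary}[Limits on estimating the noise strength]
\label{cor:strength}
Every channel satisfies $1-\alpha_1\le r(\Lambda)\le2(1-\alpha_1)$. For each $1\le s\le n$ and $\gamma=2^{-s}$, there are channels $\Lambda_0,\Lambda_1$ acting on only $s$ of the qubits with
\begin{equation}
r(\Lambda_0)\le\gamma,\qquad\eta(\Lambda_0)\le\gamma,\qquad r(\Lambda_1)\ge2\gamma(1-\gamma),\qquad\eta(\Lambda_1)=1,
\end{equation}
such that $\Scr(\Lambda_0)$ and $\Scr(\Lambda_1)$ are $(t,\bigO(t^3N^{-1/21}))$-close. Hence $\Omega(N^{1/63})$ queries are needed to place $r$ in an interval $[x,cx]$ for a constant $c<2$, or to place $\eta$ in such an interval for any constant $c$. This holds even if the noise is one fault on $\bigO_c(1)$ qubits of an unknown circuit.
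\end{corollary}
\begin{proof}
Since $J_{\mathcal U}$ is pure, $\Tr(J_\Lambda J_{\mathcal U})\le\alpha_1$. The top eigenvector of $J_\Lambda$ gives a Kraus operator $L$ with $\|L\|_\infty\le1$ and $\Tr(L^\dag L)=N\alpha_1$. For its polar decomposition $L=U|L|$ we get $\Tr(J_\Lambda J_{\mathcal U})\ge(\Tr|L|/N)^2\ge\alpha_1^2$ (cf.~\cite{CAE}). This proves the first claim.

Let $\Lambda_0$ apply a Pauli $Z$ to the first qubit with probability $\gamma$. Let $\Lambda_1$ have the Kraus operators $I-\proj{1^s}$ and $\ket{0^s}\bra{1^s}$ on the first $s$ qubits. Both have $\alpha=(1-\gamma,\gamma)$, and $\Delta(\Lambda_0,\Lambda_1)\le1/N$, so Lemma~\ref{lem:cont} applies. The bounds for $\Lambda_0$ follow by comparison with the identity. The Kraus operators of $\Lambda_1$ have trace norms $(1-\gamma)N$ and $\gamma N$, so $1-r(\Lambda_1)\le(1-\gamma)^2+\gamma^2$. Every unitary outputs $\ket{1^n}$ on some input, whereas all outputs of $\Lambda_1$ are orthogonal to $\ket{1^n}$. So $\eta(\Lambda_1)=1$. For the last claims, take $s$ to be a large constant.
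\end{proof}

For $s=1$, these channels are the complete dephasing and the reset of one qubit. For constant $s$ both are efficiently implementable. They therefore remain indistinguishable in polynomial time when $U$ and $V$ are pseudorandom unitaries, which exist in polylogarithmic depth under the cryptographic assumptions of~\cite{SHH}.

\section{Statistical queries with few copies}
\label{sec:sq}
When the number of copies per query is fixed, the spectra can be seen only through their low moments.

\begin{theorem}[$k$ copies reveal $k$ moments]
\label{thm:sq}
For every $k\ge1$ there is $c_k>0$ such that the following holds for every invariant problem $\cP$ and tolerance $\tau$.
\begin{enumerate}[(a)]
\item If $\delta_k(\cP)>8\tau$, then $9k$ queries to $\MQ^k$ with tolerance $\tau$ solve $\cP$.
\item If $\delta_k(\cP)+N^{-1/21}\le c_k\tau$, then solving $\cP$ takes at least $\frac1{12}\exp\big((N-2)\tau^2/(768k^2)\big)$ such queries.
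\end{enumerate}
\end{theorem}

\begin{lemma}[Dependence on moments]
\label{lem:moments}
$\Scr(\Lambda)$ and $\Scr(\Lambda')$ are $\big(k,\bigO_k(\delta_k(\Lambda,\Lambda')+N^{-1/21})\big)$-close.
\end{lemma}
\begin{proof}
We may assume $k^2\le N$. The terms picked by $\NF(p,q)$ in $k$ queries define a random pattern. Its group contains $(\mu,\mu\nu)$ exactly when each non-trivial cycle of $\mu$ uses a single $U_i$ and each non-trivial cycle of $\nu$ uses a single $\phi_i$. By Lemma~\ref{lem:coset}(a), the acceptance probability is within $2k^2/N$ of
\begin{equation}
\sum_{\mu,\nu}f_M(\mu,\mu\nu)\prod_{c\in\mu}\Big(\sum_ip_i^{|c|}\Big)\prod_{c\in\nu}\Big(\sum_iq_i^{|c|}\Big).
\end{equation}
Here $\mu,\nu\in S_k$ have disjoint supports, and $c$ runs over their cycles of length at least two. This polynomial in the power sums has at most $(k!)^2$ terms, with coefficients of modulus at most one. For the weights in Theorem~\ref{thm:nf} and $2\le j\le k$, the $j$-th power sums are within $1/K+kK^2/N$ of those of $\alpha$ and $\beta$. The claim now follows from Theorem~\ref{thm:nf}.
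\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
(a) For $j\le k$, let $R$ be the cyclic shift of $j$ registers. Then
\begin{equation}
\sum_i\beta_i^j=\Tr\big(R\,\Lambda^{\otimes j}(I/N^j)\big),\qquad\sum_i\alpha_i^j=\Tr\big(R\,\Lambda^{\otimes j}(R^{\mathsf T}/N^j)\big).
\end{equation}
The first takes one query, with observable $(R+R^\dag)/2$. For the second, $R^{\mathsf T}/N^j$ has trace norm one, so it is a combination of four states with coefficients of total modulus at most two. Also $R=O_1+iO_2$ with observables of norm at most one. Eight queries thus give the moment within $4\tau$. Accept if all estimates are within $4\tau$ of the moments of some yes instance.

(b) Choose a yes instance $\Lambda$ and a no instance $\Lambda'$ with $\delta_k(\Lambda,\Lambda')\le c_k\tau$. For a query $(\rho,O)$, let $F_\Lambda(U,V)=\Tr(O(\mathcal V\circ\Lambda\circ\mathcal U)^{\otimes k}(\rho))$. Lemma~\ref{lem:moments}, applied with $M=(I+O)/2$, gives $|\E F_\Lambda-\E F_{\Lambda'}|\le\tau/2$ if $c_k$ is small enough. Both functions are $2\sqrt2k$-Lipschitz. By Lemma~\ref{lem:conc}, the number $\E F_\Lambda$ is a valid answer under either ensemble, except with probability $\zeta=2\exp(-(N-2)\tau^2/(768k^2))$.

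Let the oracle give this answer whenever it is valid. Fix the randomness of an algorithm with $Q$ queries. Under either ensemble it sees the same fixed transcript, except with probability $Q\zeta$. Its average success probability is at most $1/2+Q\zeta$, so $Q\ge1/(6\zeta)$.
\end{proof}

\begin{corollary}[A strict hierarchy for benchmarking]
For each fixed $k\ge1$, there are two Pauli channels on $\lceil\log_4(k+1)\rceil$ qubits with the following property. Inside an unknown $n$-qubit circuit, they can be distinguished by $\bigO(k)$ queries to $\MQ^{k+1}$ of constant tolerance. Distinguishing them with $\MQ^k$ at tolerance $1/\poly(n)$ takes $\exp(2^{n-o(n)})$ queries.
\end{corollary}
\begin{proof}
Take a probability vector with $k+1$ distinct positive entries, and perturb the constant term of the monic polynomial with these roots. For a small perturbation the roots stay positive. By Newton's identities, the first $k$ power sums are unchanged and the next one changes. Use the two vectors as the probabilities of $k+1$ distinct Pauli operators. They are then the spectra $\alpha$, while $\beta$ is uniform in both cases. Apply Theorem~\ref{thm:sq} to the two orbits.
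\end{proof}

\section{Random unitaries without interaction}
\label{sec:local}
Constant-depth circuits cannot imitate a Haar-random unitary~\cite{WD}, but circuits with overlapping blocks of $\omega(\log n)$ qubits can~\cite{SHH}. We now show that, with memory and prior entanglement, the blocks need not interact at all.

\begin{definition}[Local devices]
Divide the $n$ qubits into $m\ge2$ blocks, of dimensions $N_1,\dots,N_m$, held by $m$ parties. In a \emph{local device}, each party has a private quantum memory, and the memories may start in an entangled state. In each query, every party applies a channel to its own block and memory and returns the block.
\end{definition}

\begin{theorem}[Entanglement replaces interaction]
\label{thm:local}
Suppose that every block has at least $\xi\ge1$ qubits.
\begin{enumerate}[(a)]
\item Let $\Gamma$ be any channel that acts jointly on all but $\xi$ qubits of each block. Consider the ensemble $(\bigotimes_i\mathcal V_i)\circ(\Gamma\otimes\mathrm{id})\circ(\bigotimes_i\mathcal U_i)$, with independent Haar-random unitaries on the blocks. It is $(t,3mt^22^{-\xi})$-close to a local device that starts from $J_\Gamma^{\otimes t}$ and does not otherwise depend on $\Gamma$.
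\item A Haar-random $n$-qubit unitary is $(t,2mt^22^{-\xi})$-close to a local device that starts from $t\xi$ Bell pairs between parties $i$ and $i+1$, for each $i<m$.
\item If some block has exactly $\xi$ qubits, then every local device can be distinguished from a Haar-random unitary with two queries and advantage at least $\frac3{16}2^{-\xi}$.
\end{enumerate}
The devices in (a) and (b) use $\poly(n,t)$ two-qubit gates.
\end{theorem}

Both devices run the same machine. Party $i$ holds $t$ shares of the initial state, one for each query. It also holds a set $\mathcal L$ of triples $(y,x,l)$ with distinct first entries, which is initially empty. On the $j$-th query, with input $\ket x$ and $j$-th share $\ket l$, it applies
\begin{equation}
\label{eq:machine}
\ket x\ket l\ket{\mathcal L}\ \longmapsto\ \frac1{\sqrt{N_i-j+1}}\sum_{y\text{ not in }\mathcal L}\ket y\,\ket{\mathcal L\cup\{(y,x,l)\}}
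\end{equation}
and returns $\ket y$. This is an isometry, because $y$ identifies the new triple. It is the path-recording map of~\cite{MH}, except that it also absorbs the share. It is implemented by preparing a uniform superposition over the unused values and inserting the triple reversibly into a list sorted by $y$. This takes $\poly(n,t)$ gates.

We split each register $X_j,Y_j$ of Section~\ref{sec:record} into $m$ blocks. For $\vec\sigma\in S_t^m$, the operator $\vec\sigma_X$ applies $\sigma_i$ to the $X$ registers of party $i$. We define $\vec\sigma_Y$, and $\vec\sigma_L$ on the shares, in the same way. Let $\Pi$ project onto the event that, for every party, the $t$ strings in its $Y$ registers are distinct. Let $d(x)=\prod_{j<t}(1-j/x)\ge1-t^2/(2x)$ and $d_*=\prod_id(N_i)$.

\begin{lemma}[Acceptance probability of the machine]
\label{lem:machine}
If $t\le\min_iN_i$ and the shares start in the joint state $\omega$, the algorithm accepts with probability
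\begin{equation}
\label{eq:loc}
a_M(\omega)=d_*^{-1}\Tr\Big[M\,\Pi\Big(\sum_{\vec\sigma}\vec\sigma_X\vec\sigma_Y\vec\sigma_L\Big)\big(\proj\Psi\otimes\omega\big)\Big]\le d_*^{-1}\sum_{\vec\sigma}f_M(\vec\sigma,\vec\sigma)\Tr(\vec\sigma_L\,\omega).
\end{equation}
\end{lemma}
\begin{proof}
Identify a set of $t$ triples with the normalized sum of its $t!$ orderings. The final state is then obtained from $\proj\Psi\otimes\omega$ by applying $d_*^{-1/2}(t!)^{-m/2}\sum_{\vec\sigma}\vec\sigma_X\vec\sigma_Y\vec\sigma_L\,\Pi$. This gives the equality. The operators $M$, $\Pi$ and $\sum_{\vec\sigma}\vec\sigma_X\vec\sigma_Y\vec\sigma_L$ are positive and commute, so removing $\Pi$ can only increase the trace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In (a) and (b) we may assume $t^2\le2^\xi$. We use two observations. First, if two experiments have acceptance probabilities with $b_M\ge(1-\epsilon)a_M$ for every $M$, then they are $(t,\epsilon)$-close, by applying this to $M$ and $I-M$. Second, let $\ket\Phi$ consist of $\xi$ Bell pairs, and let $\Pi'$ project the first halves of $\ket\Phi^{\otimes t}$ onto distinct strings. Then
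\begin{equation}
\label{eq:lock}
\bra\Phi^{\otimes t}\,\Pi'\,(\sigma\otimes\pi)\,\ket\Phi^{\otimes t}=d(2^\xi)\,\mathbf 1[\sigma=\pi].
\end{equation}

(a) Each party's share of $J_\Gamma$ consists of its own input and output registers. Let $b_M$ be the acceptance probability on the ensemble, and $J=J_{\Gamma\otimes\mathrm{id}}=J_\Gamma\otimes\proj\Phi^{\otimes m}$. Replace all $2m$ unitaries by Gaussian matrices, as in Lemma~\ref{lem:scr}. This gives
\begin{equation}
\prod_i(1+t^2/N_i)^2\;b_M\ge\Tr\Big[M\Big(\sum_{\vec\sigma}\vec\sigma_X\vec\sigma_W\Big)\Big(\sum_{\vec\pi}\vec\pi_Z\vec\pi_Y\Big)\big(\proj\Psi\otimes J^{\otimes t}\big)\Big].
\end{equation}
For each party, insert $\Pi'$ on the idle part of its $W$ registers. These projectors commute with the three commuting positive operators in the trace, so the trace can only decrease. By~\eqref{eq:lock}, only the terms with $\vec\sigma=\vec\pi$ survive. The right side is therefore at least
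\begin{equation}
d(2^\xi)^m\sum_{\vec\sigma}f_M(\vec\sigma,\vec\sigma)\Tr\big(\vec\sigma_L\,J_\Gamma^{\otimes t}\big)\ge d(2^\xi)^m\,d_*\;a_M(J_\Gamma^{\otimes t}).
\end{equation}
Since $N_i\ge2^\xi$, we obtain $b_M\ge(1-3mt^22^{-\xi})\,a_M(J_\Gamma^{\otimes t})$.

(b) Each query uses one copy of $\ket\Phi$ on each of the $m-1$ links. Let $\omega$ be this initial state, and $\omega'$ the same state conditioned on $\Pi'$ on every link. These projectors commute with the operators in~\eqref{eq:loc}. So $a_M(\omega)$ is a mixture of $a_M(\omega')$ and another probability, the latter with weight at most $(m-1)t^22^{-\xi-1}$. By~\eqref{eq:lock}, $\Tr(\vec\sigma_L\omega')=\mathbf 1[\sigma_1=\dots=\sigma_m]$. Let $b_M$ now be the acceptance probability on a Haar-random unitary. Lemmas~\ref{lem:machine} and~\ref{lem:gauss} give
\begin{equation}
d_*\,a_M(\omega')\le\sum_{\sigma\in S_t}f_M(\sigma,\sigma)\le(1+t^2/N)\,b_M .
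\end{equation}
The total error is at most $(\frac{m-1}2+\frac m2+1)\,t^22^{-\xi}\le2mt^22^{-\xi}$.

(c) Suppose $N_1=2^\xi$, and let $N'=N/N_1\ge2$. For $b\in\{0,1\}$, query $\ket0\ket0$ and then $\ket b\ket0$, where the first factor belongs to party 1. Apply a swap test to the two outputs of the other parties. For a local device the result does not depend on $b$. For Haar-random $U$, let $F$ be the swap of the two copies and $x=\Tr(F\rho)$. Then
\begin{equation}
\E\,U^{\otimes2}\rho\,U^{\dag\otimes2}=\frac{(N-x)I+(Nx-1)F}{N(N^2-1)} .
\end{equation}
In our test $x=1-b$. The two acceptance probabilities thus differ by
\begin{equation}
\frac12\cdot\frac{NN'-N_1}{N^2-1}\ge\frac1{2N_1}\Big(1-\frac1{N'^2}\Big)\ge\frac3{8N_1},
\end{equation}
and one of the two tests has at least half of this advantage.
\end{proof}

The device in (b) has a further property. If the parties meet after the last query, they can measure their memories and name a unitary $U$ that is consistent with everything the algorithm has seen. We prove this in Appendix~\ref{app:open}.

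\section{Outlook}
For invariant questions and subexponentially many queries, an arbitrary channel is described by two spectra. This shows that purity-type experiments, extended to more copies, already capture all invariant benchmarking up to polynomial overhead. It also marks where knowledge of the circuit is indispensable. Our lower bounds do not apply when the circuit is known or comes from a learnable class, nor to questions tied to a fixed basis, such as which output qubit is noisy.

The exponents $1/21$ and $1/63$ come from crude estimates, and we do not expect them to be tight. \emph{At how many queries does a third invariant of a channel become visible?} Our upper bounds in Sections~\ref{sec:bench} and~\ref{sec:sq} count queries only, and the cost of the classical decision step depends on the problem.

Two extensions seem natural. One is the ensemble $\mathcal U^\dag\circ\Lambda\circ\mathcal U$, where an algorithm can iterate the channel and more than two spectra must survive. The other is a multipartite normal form without the idle qubits required in Theorem~\ref{thm:local}(a).

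\begin{thebibliography}{99}
\bibitem{WD} C.~Wadhwa and M.~Doosti. Noise-tolerant learnability of shallow quantum circuits from statistics and the cost of quantum pseudorandomness. arXiv:2405.12085, 2024.
\bibitem{Valiant} P.~Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{MdW} A.~Montanaro and R.~de Wolf. A survey of quantum property testing. \emph{Theory of Computing Graduate Surveys} 7, 2016.
\bibitem{WGHF} J.~Wallman, C.~Granade, R.~Harper and S.~T.~Flammia. Estimating the coherence of noise. \emph{New J. Phys.} 17, 113020, 2015.
\bibitem{CWLY} K.~Chen, Q.~Wang, P.~Long and M.~Ying. Unitarity estimation for quantum channels. \emph{IEEE Trans. Inf. Theory} 69, 2023.
\bibitem{CAE} A.~Carignan-Dugas, M.~Alexander and J.~Emerson. A polar decomposition for quantum channels (with applications to bounding error propagation in quantum circuits). \emph{Quantum} 3, 173, 2019.
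\bibitem{RASDG} G.~Rosenthal, H.~Aaronson, S.~Subramanian, A.~Datta and T.~Gur. Quantum channel testing in average-case distance. arXiv:2409.12566, 2024.
\bibitem{GJD} H.~Ghosh, A.~Jackson and A.~Datta. Unitary channel testing under a depolarizing noise assumption. arXiv:2606.10730, 2026.
\bibitem{DHB} A.~M.~Dalzell, N.~Hunter-Jones and F.~G.~S.~L.~Brand\~ao. Random quantum circuits transform local noise into global white noise. \emph{Commun. Math. Phys.} 405, 2024.
\bibitem{SY} A.~She and H.~Yuen. Unitary property testing lower bounds by polynomials. \emph{ITCS}, 2023.
\bibitem{CYZ} K.~Chen, N.~Yu and Z.~Zhang. Quantum channel tomography and estimation by local test. arXiv:2512.13614, 2025.
\bibitem{AHS} S.~Arunachalam, V.~Havl\'i\v{c}ek and L.~Schatzki. On the role of entanglement and statistics in learning. \emph{NeurIPS}, 2023.
\bibitem{Nietner} A.~Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv:2310.17716, 2023.
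\bibitem{SKJ} M.~Subramanian, H.~Kwon and L.~Jiang. Quantum channel learning with limited parallel access. arXiv:2608.05307, 2026.
\bibitem{LL} N.~LaRacuente and F.~Leditzky. Approximate unitary $k$-designs from shallow, low-communication circuits. arXiv:2407.07876, 2024.
\bibitem{SHH} T.~Schuster, J.~Haferkamp and H.-Y.~Huang. Random unitaries in extremely low depth. \emph{Science} 389, 92, 2025.
\bibitem{Global} Generating global randomness and hiding nonlocal magic with quantum dynamics on local subsystems. arXiv:2612.37813, 2026.
\bibitem{AMR} G.~Alagic, C.~Majenz and A.~Russell. Efficient simulation of random states and random unitaries. arXiv:1910.05729, 2019.
\bibitem{BGNP} D.~Beckman, D.~Gottesman, M.~A.~Nielsen and J.~Preskill. Causal and localizable quantum operations. \emph{Phys. Rev. A} 64, 052309, 2001.
\bibitem{MH} F.~Ma and H.-Y.~Huang. How to construct random unitaries. arXiv:2410.10116, 2024.
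\bibitem{Harrow} A.~W.~Harrow. Approximate orthogonality of permutation operators, with application to quantum information. \emph{Lett. Math. Phys.} 114, 2024.
\bibitem{CSBH} L.~Cui, T.~Schuster, F.~Brand\~ao and H.-Y.~Huang. Unitary designs in nearly optimal depth. arXiv:2507.06216, 2025.
\bibitem{MS} J.~A.~Mingo and R.~Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.} 262, 2012.
\bibitem{CS} B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Commun. Math. Phys.} 264, 773, 2006.
\bibitem{OW} R.~O'Donnell and J.~Wright. Efficient quantum tomography. \emph{STOC}, 2016.
\bibitem{Meckes} E.~S.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\end{thebibliography}

\appendix
\section{One statistical query suffices}
\label{app:onequery}
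\begin{proof}[Proof of Theorem~\ref{thm:complexity}(c)]
Put $\epsilon=\Delta^2/100$, and choose $k_0=\bigO(\epsilon^{-4})$ so that Lemma~\ref{lem:ow} has accuracy $\epsilon$. Use $k=2k_0$ copies of the channel on the input
\begin{equation}
\E_\psi\proj\psi^{\otimes k_0}\otimes(I/N)^{\otimes k_0},
\end{equation}
where $\psi$ is Haar-random. Apply the measurement of Lemma~\ref{lem:ow} to each half of the output, with outcomes $\lambda$ and $\lambda'$. Write $\alpha\cup\beta$ for the sorted union of the two lists. We claim that, with probability at least $0.96$,
\begin{equation}
\label{eq:consistent}
\|\lambda-\alpha\cup\beta\|_\infty\le2\epsilon\qquad\text{and}\qquad\|\lambda'-\beta\|_\infty\le2\epsilon .
\end{equation}

The second inequality fails with probability at most $0.01$. The distribution of $\lambda$ is the same for $\Lambda$ and $\Scr(\Lambda)$, because the input and the measurement are invariant. By Theorem~\ref{thm:nf}, we may pass to $\NF(p,q)$ at a cost of $\bigO(\Delta^{-24}N^{-1/21})$, which is at most $0.01$ for large $C_0$. For a fixed $\psi$, each output register then holds
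\begin{equation}
\sum_{i\le2K}x_i\proj{v_i}+\Big(1-\sum_ix_i\Big)\frac IN,\qquad x=p\cup q,
\end{equation}
where the $v_i$ are independent Haar-random vectors. The first term has the same non-zero eigenvalues as the Gram matrix $(\sqrt{x_ix_j}\langle v_i|v_j\rangle)_{i,j}$. The off-diagonal part of this matrix has expected squared Frobenius norm at most $1/N$. So with probability $0.99$ the output spectrum is within $11/\sqrt N$ of $x$ in $\ell_\infty$. Moreover $\|x-\alpha\cup\beta\|_\infty\le1/K+K^2/N$. For large $C_0$ these two errors add up to at most $\epsilon$, and Lemma~\ref{lem:ow} gives~\eqref{eq:consistent}.

We accept if the spectra of some yes instance satisfy~\eqref{eq:consistent}. It remains to show that a yes instance $(\alpha,\beta)$ and a no instance $(\alpha',\beta')$ cannot both do so. Suppose they did. Then $\|\beta-\beta'\|_\infty\le4\epsilon<\Delta$ and $\|\alpha\cup\beta-\alpha'\cup\beta'\|_\infty\le4\epsilon$. For a list $x$, let $F_x(s)=\sum_i\max\{x_i-s,0\}$, so that $F_\alpha=F_{\alpha\cup\beta}-F_\beta$. At most $2/s$ entries of a merged list, and at most $1/s$ entries of $\beta$ or $\beta'$, exceed $s$. Since the lists are sorted,
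\begin{equation}
|F_\alpha(s)-F_{\alpha'}(s)|\le\frac{12\epsilon}s\le\frac{24\epsilon}\Delta\qquad\text{for }s\ge\Delta/2 .
\end{equation}
For $\max\{\alpha_i',\Delta/2\}<s<\alpha_i$, at least $i$ entries of $\alpha$ and fewer than $i$ entries of $\alpha'$ exceed $s$. There $F_\alpha-F_{\alpha'}$ has slope at most $-1$, so this interval has length at most $48\epsilon/\Delta$. By symmetry, $\|\alpha-\alpha'\|_\infty\le\Delta/2+48\epsilon/\Delta<\Delta$. This contradicts the definition of $\Delta$.

The acceptance operator of this test is an observable on the $k$ outputs. Its expectation is at least $0.96$ on yes instances and at most $0.04$ on no instances, so one query of tolerance $1/4$ decides the problem.
\end{proof}

\section{Naming the unitary afterwards}
\label{app:open}
\begin{lemma}
For the device in Theorem~\ref{thm:local}(b), there is a joint measurement of the memories after $t$ queries whose outcome is a unitary $U$. It does not depend on the algorithm and need not be efficient. The pair consisting of $U$ and the algorithm's final state is within trace distance $\bigO(t\sqrt m\,2^{-\xi/2})$ of the pair obtained by running the algorithm on a Haar-random $U$.
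\end{lemma}
\begin{proof}
We may assume $2mt^2\le2^\xi$. Replacing the pure state $\omega$ by the conditioned state $\omega'$ costs $\bigO(t\sqrt m\,2^{-\xi/2})$ in trace distance. By the proof of Lemma~\ref{lem:machine}, the final vector is then $R_1\ket\Psi$, where $R_1$ is a fixed linear map from $XY$ to the memories. By~\eqref{eq:plug}, the Haar experiment, purified by a register $L^2(U(N))$ holding $U$, has final vector $R_2\ket\Psi$ for another fixed linear map $R_2$ on $XY$. By~\eqref{eq:lock} and~\eqref{eq:wick},
\begin{equation}
A:=R_1^\dag R_1=d_*^{-1}\,\Pi\sum_{\sigma\in S_t}\sigma_X\sigma_Y,\qquad B:=R_2^\dag R_2=C^{-1}\sum_{\sigma\in S_t}\sigma_X\sigma_Y .
\end{equation}
These operators commute, and $B\ge(1-\epsilon)A$ with $\epsilon=mt^22^{-\xi}$. Hence the unit vectors $A^{1/2}\ket\Psi$ and $B^{1/2}\ket\Psi$ have overlap at least $\sqrt{1-\epsilon}$. Take polar decompositions $R_1=V_1A^{1/2}$ and $R_2=V_2B^{1/2}$. The support of $A$ lies in that of $B$, so $V_2V_1^\dag$ is isometric on the range of $R_1$. It maps $R_1\ket\Psi$ to within trace distance $\sqrt\epsilon$ of $R_2\ket\Psi$. The parties apply this map and measure $U$.
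\end{proof}

\end{document}
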